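\documentclass[a4paper,11pt]{scrartcl}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{mathpazo,booktabs,amsmath,amssymb,amsthm,hyperref}
\usepackage[a4paper,margin=2cm]{geometry}

\newcommand{\R}{\mathbb{R}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\GG}{\mathcal{G}}
\newcommand{\KK}{\mathcal{K}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\bo}{\mathbf{o}}
\newcommand{\br}{\mathbf{r}}
\newcommand{\bd}{\mathbf{d}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\prox}{Prox}
\DeclareMathOperator{\Id}{Id}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title{Sharp Thresholds for Vanishing Penalties\\ in the Proximal AMA Dynamical System}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent\textbf{Abstract.}
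We consider the full splitting Proximal AMA dynamical system of Bitterlich, Csetnek and Wanka in Hilbert spaces, without additional smooth terms and with a constant product of the penalty $c(t)$ and the proximal step size. Its convergence theorem requires the decreasing function $c$ to stay above a positive constant. We determine how far this bound can be lowered for problems with a saddle point. If $\liminf\sqrt t\,c(t)>0$, then the strongly convex block converges strongly, the multiplier converges weakly, and the feasibility and objective errors tend to zero. For every decreasing $\rho>0$ with $\liminf\sqrt t\,\rho(t)=0$ we construct a quadratic program in $\ell^2$ and a nonintegrable decreasing penalty, eventually above $\rho$, for which this strong convergence fails and the feasibility error is unbounded. Exact power laws $c(t)=c_0(1+t)^{-\alpha}$ may decay faster. They guarantee convergence of the strongly convex block to the solution if and only if $\alpha\le1$, and convergence of the two errors to zero if and only if $\alpha\le2/3$. For $0<\alpha<1$ these errors are $o(t^{(3\alpha-2)/4})$, and this estimate is optimal.

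\section{Introduction and preliminaries}

Many splitting algorithms are explicit discretizations of differential equations that are formulated through proximal maps. Examples are the forward-backward method \cite{AA}, the Krasnosel'ski\u{\i}--Mann iteration \cite{BCs} and Proximal ADMM \cite{BCL}. Bitterlich, Csetnek and Wanka \cite{BCW} found such an equation for Tseng's alternating minimization algorithm AMA \cite{Tseng} and its proximal variants \cite{Pong,BBCW}. A particular feature of their system is that the penalty parameter may decrease with time. In this paper we ask whether it may decrease to zero, and how fast.

Let $\HH,\GG,\KK$ be real Hilbert spaces. We consider the problem
\begin{equation}\label{P}
\min_{x\in\HH,\,z\in\GG} f(x)+g(z)\quad\text{s.t.}\quad Ax+Bz=b,
\end{equation}
where $f$ and $g$ are proper, convex and lower semicontinuous, $f$ is $\sigma$-strongly convex with $\sigma>0$, the operators $A\ne0$ and $B$ are linear and continuous, and $b\in\KK$. We always assume that the Lagrangian has a saddle point $(x^*,z^*,y^*)$, that is,
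\[
A^*y^*\in\partial f(x^*),\qquad B^*y^*\in\partial g(z^*),\qquad Ax^*+Bz^*=b.
\]
The component $x^*$ is unique, and $y^*$ is a solution of the dual problem. For standard facts of convex analysis we refer to \cite{BC}. The word ``decreasing'' is meant in the nonstrict sense.

The full splitting system of \cite[Remarks 5 and 17]{BCW} reads
\begin{equation}\label{DS}
\begin{cases}
\dot x+x=(\partial f)^{-1}(A^*y),\\[.5ex]
\dot z+z=\prox_{\tau g}\big(z+\tau B^*y-\tau cB^*(A(\dot x+x)+Bz-b)\big),\\[.5ex]
\dot y=c\,\big(b-A(\dot x+x)-B(\dot z+z)\big),
\end{cases}
\qquad \tau(t)=\frac{a}{c(t)},
\end{equation}
where $a>0$ is a constant with $a\|B\|^2<1$. We call $c:[0,+\infty)\to(0,+\infty)$ \emph{admissible} if it is decreasing and Lipschitz continuous and satisfies $c(0)\|A\|^2<\sigma$. The model of \cite{BCW} also contains two smooth terms. When $c$ tends to zero in \eqref{DS}, the hypotheses of \cite[Theorem 15]{BCW} force them to be affine, so we absorb them into $f$ and $g$.

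The points $p=\dot x+x$ and $q=\dot z+z$ lie in the domains of $f$ and $g$. We use them to define the feasibility error and the objective error,
\[
R(t)=\|Ap(t)+Bq(t)-b\|,\qquad \Phi(t)=f(p(t))+g(q(t))-f(x^*)-g(z^*).
\]

If $c$ is admissible and $\inf c>0$, then $(x,z,y)$ converges weakly to a saddle point and $x$ converges strongly \cite[Theorem 15 and its proof, Corollary 16]{BCW}. The experiments in \cite[Example 7]{BCW} show faster convergence for smaller penalties, and one of the schedules tested there is $c(t)=(t+1.1)^{-1/2}+0.01$. It is natural to ask whether the offset $0.01$ is needed. Since $c$ is the length of a gradient step for the dual problem, one might expect the right condition to be $\int_0^\infty c=+\infty$. This turns out to be false. The following table lists exactly those exponents $\alpha\ge0$ for which a conclusion holds for all problems and all starting points.

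\begin{center}
\begin{tabular}{lcc}
\toprule
 & every admissible $c$ & admissible power law\\
 & with $\liminf t^{\alpha}c(t)>0$ & $c(t)=c_0(1+t)^{-\alpha}$\\
\midrule
$x(t)\to x^*$ strongly & $\alpha\le1/2$ & $\alpha\le1$\\
$R(t)\to0$ and $\Phi(t)\to0$ & $\alpha\le1/2$ & $\alpha\le2/3$\\
$z(t)$ is bounded & $\alpha=0$ & $\alpha=0$\\
\bottomrule
\end{tabular}
\end{center}

The schedule of \cite{BCW} without its offset thus lies exactly on the threshold of the first column. A comparison of the columns shows that enlarging the penalty can destroy convergence: $c_0/(1+t)$ always gives $x(t)\to x^*$, while some decreasing penalties that eventually exceed $1/(\sqrt t\log t)$ do not. Apart from the elementary one for integrable $c$, our counterexamples are infinite dimensional.

Section 2 contains the energy estimates. In Section 3 we establish the threshold $1/\sqrt t$ and give the main counterexample. Section 4 treats power laws. There the usual Lyapunov functions stop at $\alpha=1/2$, and we go further by comparing the trajectory with itself at two different times. Section 5 shows that the resulting estimates are optimal.

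Let us describe the relation to earlier work. The variable parameter results for Proximal AMA \cite{BBCW,BCW}, Proximal ADMM \cite{GAM} and Douglas--Rachford splitting \cite{LT} keep the penalty away from zero. The accelerated method of Chambolle and Pock \cite{CP} lets one step size vanish while the product of the two stays constant. It needs strong convexity in the variable whose step vanishes, which here would be $y$. Apidopoulos, Molinari, Peypouquet and Villa \cite{AMPV} obtain nonergodic rates for a different primal-dual flow with degenerating preconditioners, assuming asymptotic antisymmetry or a linearly constrained one-block problem. We are not aware of earlier thresholds for vanishing penalties in \eqref{DS}.

Several of our tools have known origins. Rates obtained from a monotone and integrable residual appear in \cite{BCs,DY}. The doubling of variables goes back to Kru\v zkov \cite{Kru}, and our weights are suggested by the Liouville--Green approximation \cite{Olver}. Moving an orbit through orthogonal directions on ever slower time scales is the principle behind the examples of Baillon \cite{Bai} and Hundal \cite{Hun}. Our construction combines it with the perfect transfer chains of \cite{CDEL} and with blocking by strong damping, an analogue of the Zeno effect \cite{MS}. The use of Bessel functions in Section 5 follows \cite{SBC}.

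\section{Solutions and energy estimates}

Throughout the paper $c$ is admissible. The map $(\partial f)^{-1}=\nabla f^*$ is $1/\sigma$-Lipschitz continuous. Proximal maps are nonexpansive and satisfy
\[
\|\prox_{\tau'g}v-\prox_{\tau g}v\|\le|1-\tau'/\tau|\,\|v-\prox_{\tau g}v\|.
\]
Hence \eqref{DS} is an ordinary differential equation whose right-hand side is Lipschitz continuous in the state, uniformly on bounded time intervals, and Lipschitz continuous in time on bounded sets. For every starting point it has a unique global solution, and the derivative of this solution is locally Lipschitz continuous. Relations that involve $\dot c$ or second derivatives are understood almost everywhere.

\begin{remark}\label{rem:norm}
We use two normalizations.

(i) Translate the variables by a saddle point, replace $f$ by $f(x^*+\cdot)-f(x^*)-\ip{A^*y^*}{\cdot}$, and treat $g$ in the same way. This preserves \eqref{DS} and $R$, and changes $\Phi$ by at most $\|y^*\|R$. When proving upper bounds we may therefore assume that $b=0$, that the origin is a saddle point, and that $f,g,f^*,g^*$ are nonnegative and vanish at $0$.

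(ii) Replacing $(B,g,z)$ by $(B/\sqrt a,\,g(\cdot/\sqrt a),\,\sqrt a\,z)$ turns a system with $\tau c=1$ into one with $\tau c=a$. It suffices to construct examples for $a=1$.
\end{remark}

We adopt normalization (i). The operator $N=a^{-1}\Id-B^*B$ is positive definite and invertible. We write $\ip{\cdot}{\cdot}_N=\ip{N\cdot}{\cdot}$ and denote the associated norm by $\|\cdot\|_N$. The convex function $F=f^*\circ A^*$ has a $\kappa$-Lipschitz continuous gradient, where $\kappa=\|A\|^2/\sigma$ and thus $c\kappa\le1$. Set
\[
\beta=-\dot c/c\ge0,\qquad \eta=y+\dot y,\qquad w=cz,\qquad u=c\dot z,\qquad n=B^*\eta-Nu.
\]
Then $u=\dot w+\beta w$ and $cq=w+u$, and \eqref{DS} is equivalent to
\begin{equation}\label{DS2}
p=\nabla f^*(A^*y),\qquad n\in\partial g(q),\qquad \dot y=-c\,(\nabla F(y)+Bq).
\end{equation}
The subgradient inequality, and the descent lemma combined with the convexity of $F$, give
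\begin{align}
g(q)-g(\zeta)&\le\ip{B^*\eta-Nu}{q-\zeta}&&\forall\zeta\in\GG,\label{B1}\\
F(\eta)-F(\xi)&\le-\ip{\dot y/c+Bq}{\eta-\xi}+\tfrac\kappa2\|\dot y\|^2&&\forall\xi\in\KK.\label{B2}
\end{align}
We work with three nonnegative functions of time,
\[
E=\|w\|_N^2+\|y\|^2,\qquad H=\|u\|_N^2+\|\dot y\|^2,\qquad G=F(\eta)+g^*(n).
\]
Unless stated otherwise, $C$ denotes a constant that may depend on the problem, the parameters and the starting point.

\begin{lemma}\label{lem:energy}
The following statements hold.
\begin{enumerate}
\item[(i)] $E$ is decreasing, and $cG$, $H$ and $\beta\|w\|_N^2$ are integrable on $[0,+\infty)$.
\item[(ii)] $H$ is decreasing and $H(t)=o(1/t)$.
\item[(iii)] $R+|\Phi|+G\le C\sqrt H/c$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) We have $g^*(n)=\ip nq-g(q)\le\ip nq$. Adding \eqref{B2} with $\xi=0$ and multiplying by $c$, we obtain
\begin{equation}\label{energy}
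cG+\tfrac12H\le-\ip{\dot y}{y}-\ip uw_N=-\tfrac12\dot E-\beta\|w\|_N^2 .
\end{equation}
The assertions follow by integration.

(ii) Let $j=\frac{d}{dt}\nabla F(y)$. The monotonicity of $\partial g$ gives $\ip{\dot n}{\dot q}\ge0$. The cocoercivity of $\nabla F$ gives $\ip j{\dot y}\ge c\|j\|^2$, hence $\ip{cj}{\dot y+\ddot y}\ge-\frac14\|\ddot y\|^2$. Differentiation yields
\[
c\dot q=(1+\beta)u+\dot u,\qquad cB\dot q=-\ddot y-\beta\dot y-cj.
\]
Therefore
\begin{align*}
0\le\ip{\dot n}{c\dot q}
&=-\ip{\dot y+\ddot y}{\ddot y+\beta\dot y+cj}-\ip{\dot u}{(1+\beta)u+\dot u}_N\\
&\le-\tfrac{1+\beta}2\dot H-\beta\|\dot y\|^2-\tfrac34\|\ddot y\|^2-\|\dot u\|_N^2 .
\end{align*}
So $H$ is decreasing, and $\frac t2H(t)\le\int_{t/2}^\infty H\to0$.

(iii) We have $R=\|\dot y\|/c$, and \eqref{energy} gives $cG\le\sqrt{EH}$. Moreover,
\[
0\le\Phi\le\ip{A^*y}p+\ip nq=-\tfrac1c\ip\eta{\dot y}-\ip{\dot y}{Ap}-\tfrac1c\ip u{w+u}_N .
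\]
Since $\|Ap\|\le\kappa\|y\|\le\|y\|/c$, and $E$ and $H$ are bounded, the estimate follows.
\end{proof}

\begin{lemma}\label{lem:crit}
Suppose that there are $\bar\eta(t)\in\KK$ and $\bar n(t)\in\GG$ such that, as $t\to+\infty$,
\[
\bar\eta(t)-y(t)\to0,\qquad B^*\bar\eta(t)-\bar n(t)\to0,\qquad F(\bar\eta(t))+g^*(\bar n(t))\to0 .
\]
Then $x(t)\to x^*$ strongly, and $y(t)$ converges weakly to a dual solution.
\end{lemma}

\begin{proof}
Since $f^*\ge0$ and $\nabla f^*$ is $1/\sigma$-Lipschitz continuous, $\frac\sigma2\|\nabla f^*(A^*\bar\eta)\|^2\le F(\bar\eta)\to0$. Hence $p(t)\to0$, and $\dot x+x=p$ implies $x(t)\to0=x^*$.

The trajectory $y$ is bounded. By weak lower semicontinuity, each of its weak sequential cluster points $y_1$ satisfies $f^*(A^*y_1)=g^*(B^*y_1)=0$, which means that $(0,0,y_1)$ is a saddle point. Lemma \ref{lem:energy}(i), applied to this saddle point, shows that $\|w\|_N^2+\|y-y_1\|^2$ converges. If $y_2$ is another cluster point, then $\ip{y(t)}{y_1-y_2}$ converges by subtraction, and so $y_1=y_2$.
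\end{proof}

\section{Arbitrary decreasing penalties}

The sufficiency of the lower bound $1/\sqrt t$ follows directly from the previous section.

\begin{theorem}\label{th:floor}
Assume that \eqref{P} has a saddle point and that $c$ is admissible with $\liminf_{t\to+\infty}\sqrt t\,c(t)>0$. Then, for every solution of \eqref{DS}, $x(t)\to x^*$ strongly, $y(t)$ converges weakly to a dual solution, $R(t)\to0$ and $\Phi(t)\to0$.
\end{theorem}

\begin{proof}
By Lemma \ref{lem:energy} we have $\sqrt H/c\to0$, so $R$, $\Phi$ and $G$ tend to zero. Apply Lemma \ref{lem:crit} with $\bar\eta=\eta$ and $\bar n=n$.
\end{proof}

For the counterexample we prescribe a slowly moving curve that nearly solves the system. The next lemma shows that a true trajectory follows it for all times. In the rest of this section $\GG\times\KK$ carries the inner product $\ip\cdot\cdot_N+\ip\cdot\cdot$.

\begin{lemma}\label{lem:shadow}
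Let $f=\frac12\|\cdot\|^2$, let $b=0$, and let $g$ be the indicator function of a closed convex cone. Let $(\hat w,\hat y)$ be a locally Lipschitz continuous curve with derivative $\hat V$ and with $\dot c\,\hat w=0$. Let $\hat n(t)\in\partial g(\hat w(t))$ be measurable, and set
\[
\Delta_1=N\dot{\hat w}+\hat n-B^*\hat y,\qquad
\Delta_2=\dot{\hat y}+cAA^*\hat y+B\hat w,\qquad
\Delta=\|N^{-1/2}\Delta_1\|+\|\Delta_2\|.
\]
If $\int_0^\infty(\Delta+\Delta^2+\|\hat V\|^2)\le\delta\le\frac12$, then every solution of \eqref{DS} with $(w,y)(0)=(\hat w,\hat y)(0)$ satisfies
\[
\|(w,y)(t)-(\hat w,\hat y)(t)\|\le\sqrt{2\delta}\qquad\forall t\ge0 .
\]
\end{lemma}

\begin{proof}
Put $D=(w-\hat w,y-\hat y)$ and $V=(u,\dot y)$. Since $g$ is the indicator function of a cone, $n\in\partial g(cq)=\partial g(w+u)$, and so $\ip{n-\hat n}{w+u-\hat w}\ge0$. We insert
\begin{align*}
n-\hat n&=B^*(\eta-\hat y)-N(u-\dot{\hat w})-\Delta_1,\\
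B(w+u-\hat w)&=-(\dot y-\dot{\hat y})-cAA^*(y-\hat y)-\Delta_2,
\end{align*}
and get
\[
\ip{V-\hat V}{D+V}+c\ip{A^*(y-\hat y)}{A^*(y-\hat y)+A^*\dot y}\le\Delta(\|D\|+\|V\|).
\]
The second term is at least $-\frac14\|V\|^2$, because $c\|A\|^2\le1$. From $\beta\hat w=0$ we obtain
\[
\ip{V-\hat V}D=\ip{\dot D}D+\beta\|w\|_N^2\ge\ip{\dot D}D .
\]
Furthermore, $\ip{V-\hat V}V\ge\frac12\|V\|^2-\frac12\|\hat V\|^2$ and $\Delta\|V\|\le\frac14\|V\|^2+\Delta^2$. Altogether,
\[
\tfrac12\tfrac d{dt}\|D\|^2\le\Delta\|D\|+\Delta^2+\tfrac12\|\hat V\|^2 .
\]
For every $T$, the number $M=\max_{[0,T]}\|D\|$ therefore satisfies $M^2\le2\delta\max\{M,1\}$. This gives first $M\le1$ and then $M^2\le2\delta$.
\end{proof}

We can now show that no smaller decreasing lower bound can replace $1/\sqrt t$ in Theorem \ref{th:floor}, even if $c$ is also required to be nonintegrable.

\begin{theorem}\label{th:example}
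Let $a>0$, and let $\rho:[0,+\infty)\to(0,+\infty)$ be decreasing with $\liminf_{t\to+\infty}\sqrt t\,\rho(t)=0$. Then there exist
\begin{itemize}
\item a quadratic program in $\ell^2$ of the form
\begin{equation}\label{QP}
\min\ \tfrac12\|x\|^2\quad\text{s.t.}\quad Ax+Bz=0,\quad z_i\ge0\ \ (i\in I),
\end{equation}
with $\|A\|=1$, $a\|B\|^2<1$ and the origin as a saddle point,
\item an admissible $c$ with $\int_0^\infty c=+\infty$ and $c(t)\ge\rho(t)$ for all large $t$,
\end{itemize}
and a solution of \eqref{DS} such that
\[
\limsup_{t\to+\infty}\|x(t)-x^*\|\ge\tfrac12,\qquad
\limsup_{t\to+\infty}\Phi(t)\ge\tfrac18,\qquad
\limsup_{t\to+\infty}R(t)=+\infty .
\]
\end{theorem}

The idea is the following. An oscillation of small frequency $\omega$ loses little energy over times much shorter than $c/\omega^{2}$. While $c\gg\omega$, the term $cAA^*y$ keeps it out of the coordinates that determine $x$. At a moment when $z$ is nearly zero we lower the penalty to $c\ll\omega$, and the oscillation passes through these coordinates almost without loss. A sign constraint then prevents its return, and the process is repeated at a much lower frequency.

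\begin{proof}
By Remark \ref{rem:norm}(ii) we take $a=1$. In this proof all constants, including those in $O(\cdot)$, are absolute. Let $\varepsilon\in(0,1)$ be small and put $\varepsilon_k=2^{-k}\varepsilon$.

\emph{Step 1: the parameters.} Put $S_1=0$ and $c_1=\frac12$. Given $S_k$ and $c_k$, we choose $T_k>S_k$ and $\omega_k>0$ such that
\begin{equation}\label{par}
\omega_k(T_k-S_k)\in\pi\mathbb N,\qquad
\omega_k^2T_k\le\varepsilon_kc_k,\qquad
\omega_k\le\min\Big\{c_k,\frac{\varepsilon_k}{1+S_k}\Big\},\qquad
\varepsilon_k\omega_k\ge\rho(T_k).
\end{equation}
To see that this is possible, let $\omega(T)$ be the largest multiple of $\pi/(T-S_k)$ that does not exceed $\sqrt{\varepsilon_kc_k/T}$. Then $\sqrt T\,\omega(T)\to\sqrt{\varepsilon_kc_k}$. The first three conditions hold for all large $T$, and by the assumption on $\rho$ the last one holds for some arbitrarily large $T$. We then set
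\begin{equation}\label{par2}
c_{k+1}=\varepsilon_k\omega_k,\qquad
T_k'=T_k+1+\frac\pi{2\omega_k},\qquad
\nu_k=\frac{\varepsilon_k}{T_k'},\qquad
S_{k+1}=T_k'+\frac\pi{2\nu_k}.
\end{equation}
Note that $\nu_k\le\omega_k\le\varepsilon_k$ and $c_{k+1}<c_k$.

Let $c=c_1$ on $[0,T_1]$ and $c=c_{k+1}$ on $[T_k+1,T_{k+1}]$, and let $c$ be affine on each $[T_k,T_k+1]$. This function is decreasing and Lipschitz continuous. On $[T_k,T_{k+1}]$ we have $c(t)\ge c_{k+1}\ge\rho(T_k)\ge\rho(t)$. It is not integrable, because $c_k(T_k-S_k)\ge\omega_k(T_k-S_k)\ge\pi$.

\emph{Step 2: the problem.} Let $\KK$ have the orthonormal basis $\{\be_k,\bs_k,\bo_k,\br_k:k\ge1\}$, and let $\GG$ have the orthonormal basis $\{\phi_k,\chi_k,\psi_k:k\ge1\}$. The two vectors
\[
\bd_k^\pm=\tfrac12(\be_{k+1}+\bs_{k+1})\pm\tfrac1{\sqrt2}\br_k
\]
are orthonormal, and $\bd_k^++\bd_k^-=\be_{k+1}+\bs_{k+1}$. Let $\HH$ be the closed span of the $\bo_k$ and let $A:\HH\to\KK$ be the inclusion. Define
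\[
B\phi_k=\omega_k(2\be_k-\sqrt6\,\bo_k),\qquad
B\chi_k=\omega_k(\sqrt6\,\bo_k-2\bd_k^+),\qquad
B\psi_k=\sqrt2\,\nu_k(\bs_k-\bd_k^-).
\]
Then $\|B\|=O(\varepsilon)$, so we may assume $\|B\|\le\frac12$. Let $g$ be the indicator function of the cone of all $z$ whose coordinates along every $\chi_k$ and $\psi_k$ are nonnegative. This defines a problem of the form \eqref{QP}. The origin is a saddle point and $c$ is admissible.

\emph{Step 3: the reference curve.} On $[S_k,S_{k+1}]$ the curve $(\hat w,\hat y)$ moves from $(0,\be_k+\bs_k)$ to $(0,\be_{k+1}+\bs_{k+1})$ in four phases.
\begin{enumerate}
\item[(a)] On $[S_k,T_k]$, with $\theta=2\omega_k(t-S_k)$,
\[
\hat w=\sin\theta\,\phi_k,\qquad
\hat y=\bs_k+\cos\theta\,\be_k+\frac{\sqrt6\,\omega_k}{c_k}\sin\theta\,\bo_k .
\]
\item[(b)] On $[T_k,T_k+1]$ we put $\hat w=0$ and $\hat y=\bs_k+\be_k$.
\item[(c)] On $[T_k+1,T_k']$, with $\theta=\omega_k(t-T_k-1)\in[0,\frac\pi2]$ and $\xi_i=\binom4i^{1/2}\cos^{4-i}\theta\,\sin^i\theta$,
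\[
\hat w=\xi_1\phi_k+\xi_3\chi_k,\qquad
\hat y=\bs_k+\xi_0\be_k+\xi_2\bo_k+\xi_4\bd_k^+ .
\]
\item[(d)] On $[T_k',S_{k+1}]$, with $\theta=\nu_k(t-T_k')\in[0,\frac\pi2]$,
\[
\hat w=\sqrt2\cos\theta\sin\theta\,\psi_k,\qquad
\hat y=\bd_k^++\cos^2\theta\,\bs_k+\sin^2\theta\,\bd_k^- .
\]
\end{enumerate}
The curve is continuous by the first condition in \eqref{par}. Moreover, $\hat w$ lies in the cone and $\dot c\,\hat w=0$.

Let $\hat n$ consist of the components of $B^*\hat y$ along $\chi_{k-1}$ and $\psi_{k-1}$ (absent for $k=1$) and, in phase (d), also of the component along $\chi_k$. The corresponding coordinates of $\hat w$ vanish. The first two coordinates of $\hat n$ are nonpositive, because in all four phases $\hat y$ is orthogonal to $\bo_{k-1}$ and $\bs_{k-1}$ and
\[
\ip{\hat y}{\bd_{k-1}^\pm}=\tfrac12\ip{\hat y}{\be_k+\bs_k}\ge0 .
\]
The third one equals $-2\omega_k$. Hence $\hat n\in\partial g(\hat w)$.

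\emph{Step 4: the defects.} We have $\Delta_1=(\dot{\hat w}+\hat n-B^*\hat y)-B^*B\dot{\hat w}$. The last term is $O(\omega_k^2)$ in (a) and (c), zero in (b), and $O(\nu_k^2)$ in (d). In the bracket, all components with index less than $k$ or greater than $k+1$ vanish, and those with index $k+1$ are $O(\omega_{k+1})$. It remains to consider its components with index $k$, and $\Delta_2$.

In (a), the components along $\phi_k,\chi_k,\psi_k$ are
\[
\frac{6\omega_k^2}{c_k}\sin\theta,\qquad-\frac{6\omega_k^2}{c_k}\sin\theta,\qquad-\sqrt2\,\nu_k,
\qquad\text{and}\qquad
\Delta_2=\frac{2\sqrt6\,\omega_k^2}{c_k}\cos\theta\,\bo_k .
\]
In (b) they are $-2\omega_k,\,0,\,-\sqrt2\,\nu_k$, and $\Delta_2=0$. In (c) we use the identities
\[
\xi_0'=-2\xi_1,\quad \xi_1'=2\xi_0-\sqrt6\,\xi_2,\quad \xi_2'=\sqrt6(\xi_1-\xi_3),\quad
\xi_3'=\sqrt6\,\xi_2-2\xi_4,\quad \xi_4'=2\xi_3
\]
for the derivatives with respect to $\theta$. They show that the components are $0,\,0,\,-\sqrt2\,\nu_k$, and that $\Delta_2=c_{k+1}\xi_2\bo_k$. In (d) the three components and $\Delta_2$ vanish. Up to absolute constants we thus have the following upper bounds.
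\begin{center}
\begin{tabular}{cccc}
\toprule
phase & length & $\Delta$ & $\|\hat V\|$\\
\midrule
(a) & $T_k$ & $\omega_k^2/c_k+\nu_k+\omega_{k+1}$ & $\omega_k$\\
(b) & $1$ & $\omega_k+\omega_{k+1}$ & $0$\\
(c) & $1/\omega_k$ & $c_{k+1}+\omega_k^2+\nu_k+\omega_{k+1}$ & $\omega_k$\\
(d) & $1/\nu_k$ & $\nu_k^2+\omega_{k+1}$ & $\nu_k$\\
\bottomrule
\end{tabular}
\end{center}
By \eqref{par} and \eqref{par2}, each of the numbers
\[
\omega_k^2T_k/c_k,\qquad \nu_kT_k',\qquad c_{k+1}/\omega_k,\qquad \omega_{k+1}S_{k+1},\qquad\omega_k,\qquad\nu_k
\]
is at most $\varepsilon_k$. Since also $\Delta=O(1)$, the integral of $\Delta+\Delta^2+\|\hat V\|^2$ over $[S_k,S_{k+1}]$ is $O(\varepsilon_k)$. Its integral over $[0,+\infty)$ is therefore $O(\varepsilon)$.

\emph{Step 5: conclusion.} Start \eqref{DS} at $(0,0,\be_1+\bs_1)$. By Lemma \ref{lem:shadow} and the table, we can fix $\varepsilon$ so small that $\|y-\hat y\|\le\frac1{20}$ and $\|\dot{\hat y}\|\le\frac1{20}$ throughout. The function $v=x-A^*\hat y$ satisfies $v(0)=0$ and $\dot v+v=A^*(y-\hat y-\dot{\hat y})$, so $\|v\|\le\frac1{10}$.

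In the middle of every phase (c) we have $\|A^*\hat y\|=\sqrt6/4>0.6$. At these times $\|x\|\ge\frac12$ and $\Phi=\frac12\|A^*y\|^2\ge\frac18$. Finally, during phase (c) the point $y$ moves by at least $\sqrt2-\frac1{10}>1$, while the integral of $c$ over this phase is $\pi\varepsilon_k/2$. As $\|\dot y\|=cR$, we have $R\ge2/(\pi\varepsilon_k)$ at some time of the phase.
\end{proof}

\begin{remark}\label{rem:weak}
Phase (d) alone shows that the weak convergence of $y$ in \cite[Corollary 16]{BCW} and in Theorem \ref{th:floor} cannot be improved to strong convergence, even for \eqref{QP} and $c\equiv\frac12$. Let $\GG$ have the orthonormal basis $(\psi_k)$, with all coordinates constrained to be nonnegative, and put
\[
B\psi_k=\sqrt2\,\nu_k(\bs_k-\bs_{k+1}),\qquad\nu_1=\varepsilon,\qquad\nu_{k+1}=2^{-k}\varepsilon\nu_k .
\]
Let $A$ embed $\R$ isometrically along a direction orthogonal to all $\bs_k$. On consecutive intervals of length $\pi/(2\nu_k)$ let $\theta$ run from $0$ to $\frac\pi2$ with speed $\nu_k$, and set
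\[
\hat w=\sqrt2\cos\theta\sin\theta\,\psi_k,\qquad
\hat y=\cos^2\theta\,\bs_k+\sin^2\theta\,\bs_{k+1},\qquad
\hat n=-\sqrt2\,\nu_{k-1}\cos^2\theta\,\psi_{k-1},
\]
with $\hat n=0$ for $k=1$. Then $\Delta=O(\nu_k^2+\nu_{k+1})$ and $\|\hat V\|=O(\nu_k)$. For small $\varepsilon$, Lemma \ref{lem:shadow} gives a trajectory $y$ that passes within $\frac1{20}$ of every $\bs_k$ in turn.
\end{remark}

\section{Convergence of the trajectories for power laws}

The example above lowers the penalty only when almost all of the energy $E$ is carried by $y$. Under a power law the damping term $\beta\|w\|_N^2$ in \eqref{energy} acts at all times. We show that it damps the oscillations of $y$ as well, at the rate found for linear problems.

In this section we use Remark \ref{rem:norm}(i) and start the clock at $t=1$, so that
\[
c(t)=c_0t^{-\alpha},\qquad\beta(t)=\alpha/t,\qquad0<\alpha\le1 .
\]
Time arguments are often written as subscripts. We introduce
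\[
\ell=g(q)-\ip\eta{Bq}-F(\eta),\qquad
\Omega_L=\sup_{t\ge L}\|w_t\|_N^2+E(L)-\lim_{t\to+\infty}E(t).
\]
The function $\ell$ is continuous, because $q$ and $n\in\partial g(q)$ are continuous. Note that $\Omega_L\le2E(1)$.

\begin{lemma}\label{lem:two}
For all $s,t\ge1$,
\begin{equation}\label{two}
\ell_t-\ell_s+c_t\ip{\dot z_t}{q_t-q_s}_N+\frac1{c_s}\ip{\dot y_s}{\eta_s-\eta_t}\le\frac\kappa2\|\dot y_s\|^2 .
\end{equation}
Moreover, $\big|\int_s^t\ell\big|\le\Omega_L/c_t$ whenever $1\le L\le s\le t$.
\end{lemma}

\begin{proof}
Add \eqref{B1} at time $t$ with $\zeta=q_s$ to \eqref{B2} at time $s$ with $\xi=\eta_t$. The terms $\ip{\eta_t}{Bq_s}$ cancel, and \eqref{two} remains.

Taking $\zeta=0$ and $\xi=0$ instead, and using $F\ge0$ and $g\ge0$, we get
\[
\ip{\dot y}y\le c\ell\le-\ip uw_N\le-\ip{\dot w}w_N .
\]
Since $\|y\|^2=E-\|w\|_N^2$, the integral of $c\ell$ over any bounded subinterval of $[L,+\infty)$ has modulus at most $\Omega_L$. The last assertion follows from the second mean value theorem, as $1/c$ is positive and increasing.
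\end{proof}

If \eqref{two} is added to its copy with $s$ and $t$ exchanged, then $\ell$ drops out and an inequality of the usual monotonicity type results. The gain comes from adding the two copies with slightly different weights. For $1\le L\le s\le t$ put
\[
K=\frac1Le^{-(t-s)/L},\qquad\gamma=\sqrt{c_sc_t},\qquad
Z=\tfrac12\|z_t-z_s\|_N^2,\qquad Y=\tfrac12\|y_t-y_s\|^2,
\]
regarded as functions of $(t,s)$. For $T\ge L$ let
\begin{align*}
\mathcal V(L,T)&=\int_L^T\big[K(\gamma Z+\gamma^{-1}Y)\big](T,s)\,ds,\\
\mathcal W(L,T)&=\iint K\big(\gamma\|\dot z_t-\dot z_s\|_N^2+\gamma^{-1}\|\dot y_t-\dot y_s\|^2\big),
\end{align*}
where $\iint$ denotes integration over the triangle $L\le s\le t\le T$.

\begin{lemma}\label{lem:weights}
(i) There is a constant $C$ such that, for all $1\le L\le T$,
\[
\mathcal V(L,T)+\mathcal W(L,T)\le CL^\alpha\Big(1+\int_1^{T/L}m^{\alpha-2}\,dm\Big).
\]
(ii) Suppose that $\alpha<1$, that $w(t)\to0$, and that $y(mt)-y(t)\to0$ as $t\to+\infty$ for every real $m\ge1$. Then $\sup_{T\ge L}\big(\mathcal V(L,T)+\mathcal W(L,T)\big)=o(L^\alpha)$ as $L\to+\infty$.
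\end{lemma}

\begin{proof}
Define
\[
\vartheta=\frac{\alpha L}4\Big(\frac1s+\frac1t\Big)\le\frac L{2s}\le\frac12,\qquad
\mu_-=K(1-\vartheta)\sqrt{c_s/c_t},\qquad
\mu_+=K(1+\vartheta)\sqrt{c_t/c_s}.
\]
We multiply \eqref{two} by $\mu_-$, multiply its copy with $s$ and $t$ exchanged by $\mu_+$, and add. With $q=z+\dot z$ and $\eta=y+\dot y$ this gives
\begin{align}
&K\gamma\Big[(1-\vartheta)\partial_tZ+(1+\vartheta)\partial_sZ+\|\dot z_t-\dot z_s\|_N^2
-\vartheta\big(\|\dot z_t\|_N^2-\|\dot z_s\|_N^2\big)\Big]\nonumber\\
&+\frac K\gamma\Big[(1+\vartheta)\partial_tY+(1-\vartheta)\partial_sY+\|\dot y_t-\dot y_s\|^2
+\vartheta\big(\|\dot y_t\|^2-\|\dot y_s\|^2\big)\Big]\nonumber\\
&+(\mu_--\mu_+)(\ell_t-\ell_s)\ \le\ \frac\kappa2\big(\mu_-\|\dot y_s\|^2+\mu_+\|\dot y_t\|^2\big).\label{sum}
\end{align}
The function $\vartheta$ is chosen so that the terms of order $1/s$ and $1/t$ cancel in the following two expressions:
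\begin{align*}
\partial_t\big(K\gamma(1-\vartheta)\big)+\partial_s\big(K\gamma(1+\vartheta)\big)
&=-K\gamma\,\frac{\alpha(2+\alpha)L}8\Big(\frac1{s^2}-\frac1{t^2}\Big)\le0,\\
\partial_t\Big(\frac K\gamma(1+\vartheta)\Big)+\partial_s\Big(\frac K\gamma(1-\vartheta)\Big)
&=\frac K\gamma\,\frac{\alpha(2-\alpha)L}8\Big(\frac1{s^2}-\frac1{t^2}\Big)\le\frac{KL}{\gamma s^2}.
\end{align*}
We integrate \eqref{sum} over the triangle and integrate by parts. Since $Z=Y=0$ on the diagonal, we obtain
\[
\tfrac12\mathcal V(L,T)+\mathcal W(L,T)\le I_1+I_2+I_3+I_4,
\]
where
\begin{align*}
I_1&=\frac32\int_L^T\big[K(\gamma Z+\gamma^{-1}Y)\big](t,L)\,dt,\qquad
I_2=\iint\frac{KL}{\gamma s^2}\,Y,\\
I_3&=\iint\Big[K\vartheta\big(\gamma\|\dot z_t\|_N^2+\gamma^{-1}\|\dot y_s\|^2\big)
+\frac\kappa2\big(\mu_-\|\dot y_s\|^2+\mu_+\|\dot y_t\|^2\big)\Big],\\
I_4&=\Big|\iint(\mu_--\mu_+)(\ell_t-\ell_s)\Big|.
\end{align*}

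To estimate these terms, write $h=t-s$ and $\lambda=1+h/L$. Then $t/s\le\lambda$, and hence
\begin{equation}\label{elem}
\frac\gamma{c_t^2}\le\frac{\lambda^2}{c_s},\qquad
\frac1\gamma\le\frac1{c_t}\le\frac\lambda{c_s},\qquad
\mu_\pm\le2K\lambda,\qquad
\frac L{sc_s}\le\frac{L^\alpha}{c_0},\qquad
\int_0^\infty K\lambda^3\,dh\le C .
\end{equation}
Also $Z\le2\Omega_L/c_t^2$. The substitutions $h=Lr$ and $s=Lm$ lead to
\begin{align}
I_1&\le CL^\alpha\Big(\Omega_L+\int_0^\infty e^{-r}(1+r)\,Y(L+Lr,L)\,dr\Big),\label{I1}\\
I_2&\le CL^\alpha\int_1^{T/L}\!\!\int_0^\infty m^{\alpha-2}e^{-r}(1+r)\,Y(Lm+Lr,Lm)\,dr\,dm.\label{I2}
\end{align}
By \eqref{elem}, the integrand of $I_3$ is at most $CL^\alpha K\lambda^2(H_t+H_s)$, so
\begin{equation}\label{I3}
I_3\le CL^\alpha\int_L^\infty H .
\end{equation}

For $I_4$ we fix $h\in[0,T-L]$ and regard $\mu=\mu_--\mu_+$ as a function of $s$, with $t=s+h$. We have
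\[
\mu=2K(\sinh\varphi-\vartheta\cosh\varphi),\qquad\varphi=\tfrac\alpha2\log(1+h/s).
\]
Here $K$ is constant, $0\le\varphi\le\lambda L/s$, $e^\varphi\le\lambda$, $|\varphi'|\le\lambda L/s^2$ and $|\vartheta'|\le L/s^2$. It follows that
\[
|\mu|\le CK\lambda^2L/s,\qquad|\mu'|\le CK\lambda^2L/s^2 .
\]
The difference $\ell_{s+h}-\ell_s$ is the derivative of $\int_s^{s+h}\ell$, and by Lemma \ref{lem:two} this integral has modulus at most $\Omega_L\lambda/c_s$. Integration by parts on $[L,T-h]$ gives
\[
\Big|\int_L^{T-h}\mu\,(\ell_{s+h}-\ell_s)\,ds\Big|
\le CK\lambda^3\,\Omega_L\Big(L^\alpha+L\int_L^Ts^{\alpha-2}\,ds\Big).
\]
After integration with respect to $h$ we get
\begin{equation}\label{I4}
I_4\le C\,\Omega_LL^\alpha\Big(1+\int_1^{T/L}m^{\alpha-2}\,dm\Big).
\end{equation}

Since $Y$ and $\Omega_L$ are bounded and $H$ is integrable, \eqref{I1}--\eqref{I4} prove (i). Under the assumptions of (ii) we may replace $T/L$ by $+\infty$. Then $\Omega_L\to0$ and $\int_L^\infty H\to0$, and the integrals in \eqref{I1} and \eqref{I2} tend to zero by dominated convergence.
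\end{proof}

\begin{theorem}\label{th:power}
Assume that \eqref{P} has a saddle point, and let $c(t)=c_0(1+t)^{-\alpha}$ with $0<\alpha\le1$ and $0<c_0<\sigma/\|A\|^2$. Then the following statements hold for every solution of \eqref{DS}.
\begin{enumerate}
\item[(i)] $x(t)\to x^*$ strongly, and $y(t)$ converges weakly to a dual solution.
\item[(ii)] If $\alpha<1$, then $R(t)+|\Phi(t)|=o\big(t^{(3\alpha-2)/4}\big)$. In particular, $R(t)\to0$ and $\Phi(t)\to0$ if $\alpha\le2/3$.
\end{enumerate}
\end{theorem}

\begin{proof}
We keep the shifted clock.

(i) Fix $\delta\in(0,\frac12]$, and for $T\ge1/\delta$ denote by a bar the mean value over $[(1-\delta)T,T]$. We apply Lemma \ref{lem:weights}(i) with $L=\delta T$. For $t=T$ and $s$ in this interval we have $K\ge1/(eL)$ and $c_T\le\gamma\le2c_T$. Hence
\begin{equation}\label{osc}
\overline{c_T^2\|z_T-z\|_N^2+\|y_T-y\|^2}\le Cc_T\mathcal V(\delta T,T)\le C\delta^\alpha\big(1+\log(1/\delta)\big)=:\epsilon(\delta),
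\end{equation}
where $C$ is independent of $\delta$ and $T$. Note that $\epsilon(\delta)\to0$ as $\delta\to0$.

By Lemma \ref{lem:energy}(i), $\overline{\|w\|_N^2}\le(\alpha\delta)^{-1}\int_{T/2}^\infty\beta\|w\|_N^2\to0$. Together with \eqref{osc} this gives $\limsup\|w_T\|_N^2\le2\epsilon(\delta)$. As $\delta$ is arbitrary, $w(t)\to0$.

For fixed $\delta$ and $T\to+\infty$ we further have
\begin{equation}\label{means}
\limsup\|\bar\eta-y_T\|^2\le\epsilon(\delta),\qquad
B^*\bar\eta-\bar n=O(1/T),\qquad
F(\bar\eta)+g^*(\bar n)=o\Big(\frac1{Tc_T}\Big).
\end{equation}
The first relation follows from \eqref{osc} and $\dot y\to0$. The second holds because $B^*\bar\eta-\bar n=N\bar u$, where $u=\dot w+\beta w$ and $w$ is bounded. The third follows from Jensen's inequality and $\bar G\le(\delta Tc_T)^{-1}\int_{T/2}^\infty cG$. Now $Tc_T\ge c_0$. If we let $\delta=\delta(T)$ tend to zero sufficiently slowly, then Lemma \ref{lem:crit} applies and proves (i).

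(ii) We first verify the remaining hypothesis of Lemma \ref{lem:weights}(ii). Fix $\delta$ again, and let $\bar\eta,\bar n$ be the means associated with $T$. At a time $t\ge T$, add \eqref{B1} with $\zeta=0$ to \eqref{B2} with $\xi=\bar\eta$. Using $F\ge0$, $c\kappa\le1$ and the Fenchel--Young inequality, we find
\begin{align*}
\tfrac12\tfrac d{dt}\big(\|y-\bar\eta\|^2+\|w\|_N^2\big)
&\le c\,\big(F(\bar\eta)+\ip{B^*\bar\eta}q-g(q)\big)\\
&\le c\,\big(F(\bar\eta)+g^*(\bar n)\big)+\ip{B^*\bar\eta-\bar n}{w+u}.
\end{align*}
By \eqref{means} and $w+u\to0$, the right-hand side is $o(1/T)$, uniformly in $t\ge T$. Integration over $[T,mT]$ yields $\limsup\|y(mT)-\bar\eta\|^2\le\epsilon(\delta)$, and hence
\[
\limsup_{T\to+\infty}\|y(mT)-y(T)\|\le2\sqrt{\epsilon(\delta)} .
\]
As $\delta$ is arbitrary, $y(mT)-y(T)\to0$.

Now let $T\ge16$, $L=\sqrt T$ and $t\in[T/2,T]$. For $h\in[L/2,L]$ we have
\[
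\dot y_t=\frac1h\int_{t-h}^t(\dot y_t-\dot y_s)\,ds+\frac{y_t-y_{t-h}}h .
\]
Squaring and averaging over $h$ gives
\[
\|\dot y_t\|^2\le\frac CL\int_{t-L}^t\big(\|\dot y_t-\dot y_s\|^2+L^{-2}\|y_t-y_s\|^2\big)\,ds,
\]
and the same holds for $z$ in the norm $\|\cdot\|_N$. For $s\in[t-L,t]$ we have $s\ge T/4\ge L$, $K\ge1/(eL)$ and $c_T\le c_t\le\gamma\le4c_T$. We integrate over $t$, use $T=L^2$ and the monotonicity of $H$, and apply Lemma \ref{lem:weights}(ii):
\[
\frac T2H(T)\le\int_{T/2}^TH\le Cc_T\Big(\mathcal W(L,T)+\sup_{t\ge L}\mathcal V(L,t)\Big)=o(c_TL^\alpha)=o(T^{-\alpha/2}).
\]
Thus $\sqrt{H(T)}/c_T=o(T^{(3\alpha-2)/4})$, and Lemma \ref{lem:energy}(iii) completes the proof.
\end{proof}

\section{Lower bounds from linear examples}

We now show that Theorem \ref{th:power} is optimal. We also show that the bound $\inf c>0$ cannot be relaxed at all if one insists on weak convergence of the whole triple $(x,z,y)$, as in \cite{BCW}. Time starts at $0$ again.

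\begin{theorem}\label{th:linear}
Let $a>0$, and let $c$ be positive, decreasing and Lipschitz continuous. In each of the following cases there are a problem \eqref{P} with a saddle point, for which $a\|B\|^2<1$ and $c$ is admissible, and a solution of \eqref{DS} with the stated property. One can take $\HH=\R$, $\GG=\ell^2$, $f$ quadratic and $g$ linear.
\begin{enumerate}
\item[(i)] If $\int_0^\infty c<+\infty$, then $x(t)$ does not converge to $x^*$.
\item[(ii)] If $c(t)\to0$, then $z(t)$ is unbounded.
\item[(iii)] If $c(t)=c_0(1+t)^{-\alpha}$ with $\alpha>0$, and $\rho$ is any prescribed positive function with $\rho(t)\to0$, then
\[
\limsup_{t\to+\infty}\frac{R(t)}{\rho(t)\,t^{(3\alpha-2)/4}}
=\limsup_{t\to+\infty}\frac{|\Phi(t)|}{\rho(t)\,t^{(3\alpha-2)/4}}=+\infty .
\]
In particular, $R$ and $\Phi$ can be unbounded whenever $\alpha>2/3$.
\end{enumerate}
\end{theorem}

\begin{proof}
We take $a=1$, $\KK=\R\times\ell^2$, $b=0$, $g=0$, $f(x)=\frac\sigma2x^2$ with $\sigma>c(0)$, and
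\[
Ax=(x,0),\qquad Bz=\big(0,(\omega_kz_k)_{k\ge1}\big),\qquad0<\omega_k\le1/\sqrt2 .
\]
The origin is a saddle point, and the system decouples. The first component of $y$ satisfies $\dot y_0=-cy_0/\sigma$, and $p=y_0/\sigma$. Choosing $y_0(0)=1$ proves (i). From now on let $x(0)=y_0(0)=0$.

For $k\ge1$ write $\omega=\omega_k$ and $(z_k,y_k)=e^{-\omega^2t}(\zeta,\upsilon)$. Then \eqref{DS} becomes
\[
\dot\zeta=\frac\omega c\,\upsilon,\qquad\dot\upsilon=-c\,\omega(1-\omega^2)\zeta .
\]
Eliminating $\zeta$ gives
\begin{equation}\label{osc2}
\ddot\upsilon+\beta\dot\upsilon+\nu^2\upsilon=0,\qquad\nu=\omega\sqrt{1-\omega^2}\in[\omega/\sqrt2,\omega].
\end{equation}
Every $\nu\in(0,\frac12]$ arises in this way.

(ii) Take $\zeta(0)=0$ and $\upsilon(0)=1$. Since $\dot\upsilon^2+\nu^2\upsilon^2$ is decreasing, we have $|\dot\upsilon|\le\omega$. Hence $\upsilon\ge\frac12$ on $[0,T]$ for $T=1/(2\omega)$, and
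\[
z_k(T)\ge\frac1{8T}\int_0^T\frac{dt}{c(t)} .
\]
The right-hand side tends to $+\infty$ as $\omega\to0$. Choose $\omega_k$ so that it exceeds $4^k$, and multiply the initial value of the $k$-th component by $2^{-k}$.

(iii) Here $\beta=\alpha/(1+t)$, and \eqref{osc2} is solved by $\upsilon(t)=\mathcal J(\nu(1+t))$, where
\[
\mathcal J(s)=s^{(1-\alpha)/2}J_{(\alpha-1)/2}(s)
\]
and $J$ is the Bessel function of the first kind. The function $\mathcal J$ is smooth at $0$. As $s\to+\infty$, the classical asymptotic formulas \cite{Olver} give
\[
s^{\alpha/2}\mathcal J(s)=\sqrt{2/\pi}\,\cos\big(s-\tfrac{\pi\alpha}4\big)+o(1),\qquad
s^{\alpha/2}\mathcal J'(s)=-\sqrt{2/\pi}\,\sin\big(s-\tfrac{\pi\alpha}4\big)+o(1).
\]
We can therefore choose zeros $s_k\ge2$ of $\mathcal J$ with $s_k\to+\infty$ such that, with $t_k=s_k^2-1$,
\[
|\mathcal J'(s_k)|\ge\tfrac12s_k^{-\alpha/2},\qquad\rho(t_k)\le4^{-k}.
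\]
Choose $\omega_k$ so that $\nu=1/s_k$. The corresponding values $(\zeta(0),\upsilon(0))$ are bounded uniformly in $k$. After multiplying the $k$-th component by $2^{-k}$ we thus obtain a starting point in $\ell^2$. Since $\upsilon(t_k)=0$ and $\omega_k^2t_k\le2$,
\[
\|Bq(t_k)\|=R(t_k)\ge\frac{|\dot y_k(t_k)|}{c(t_k)}
\ge\frac{2^{-k}e^{-2}\,|\mathcal J'(s_k)|}{s_k\,c(t_k)}
\ge\frac{2^{-k}}{2e^2c_0}\,(1+t_k)^{(3\alpha-2)/4}.
\]
This proves the assertion about $R$.

By the uniform boundedness principle there is $\tilde y\in\{0\}\times\ell^2$ such that the sequence
\[
\frac{\ip{\tilde y}{Bq(t_k)}}{\rho(t_k)\,t_k^{(3\alpha-2)/4}}
\]
is unbounded. Replace $g$ by $\ip{B^*\tilde y}\cdot$ and $y(0)$ by $y(0)+\tilde y$. Then $(0,0,\tilde y)$ is a saddle point, the functions $x$, $z$ and $R$ are unchanged, and $\Phi=\ip{\tilde y}{Bq}$.
\end{proof}

\section{Conclusions and perspective}

For the system \eqref{DS} in Hilbert spaces, a positive lower bound on the decreasing penalty is necessary to guarantee that $z$ stays bounded. For the strongly convex block and for the feasibility and objective errors, the bound can be lowered to a multiple of $1/\sqrt t$ and no further. Along exact power laws the critical exponents are $1$ for the strongly convex block and $2/3$ for the two errors. The optimal order $o(t^{(3\alpha-2)/4})$, valid for $0<\alpha<1$, becomes worse as $\alpha$ grows. In the worst case, letting the penalty vanish in this way therefore slows the decay of both errors.

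The following questions are not settled here.

(i) Theorem \ref{th:example} uses infinitely many coordinates. In finite dimensions, does $x(t)\to x^*$ hold for every admissible $c$ with $\int_0^\infty c=+\infty$?

(ii) Our two families show that the size of $c$ alone does not decide convergence. Is there a criterion that characterizes the individual penalties for which convergence always holds?

(iii) All our results concern continuous time. Do the same thresholds govern the Proximal AMA algorithm of \cite{BBCW}?

\end{document}
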